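# Approximability of Virtual Machine Allocation with Power-of-Two Sizes: Constant Additive Error in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Virtual machine sizes are often powers of two. We show that, under this restriction, vector bin packing in any fixed dimension $d$ can be solved in polynomial time with $OPT+2^{O(d^2\log d)}$ bins, without exceeding any capacity. We also show that an additive error of $2^{\Omega(d^2)}$ is NP-hard to achieve for every sufficiently large fixed $d$. The algorithm extends to sizes with any fixed number of significant bits. It also handles heterogeneous machines in limited supply, overload costs and penalties for non-allocation together, provided that the normalized capacities have bounded denominators. In that model it achieves at most the optimal cost with a constant number of free spare machines.

**Keywords:** Virtual machine, vector bin packing, powers of two, additive approximation, hardness of approximation

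## 1 Introduction

A cloud provider has to distribute virtual machines (VMs) over physical machines (PMs). Each VM needs several resources, such as processor time and memory, and each PM has a limited amount of each. PMs differ in capacity and cost, running them close to their limits is penalized, and requests must sometimes be declined.

Mann [14] examined these features one at a time and showed that several of them make VM allocation harder to approximate than bin packing. He closed with two questions. The first is what happens when the features are combined. The second is how the picture changes when sizes are restricted as they often are in practice, in particular to powers of two.

In one dimension, powers of two make bin packing trivial [4]. With several resources they do not. A VM can be large in one dimension and arbitrarily small in another, so the number of different sizes is unbounded, and even a tiny coordinate can decide whether a set of VMs fits. To our knowledge, not even an asymptotic approximation scheme was known for two resources.

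In this paper, we answer Mann's second question for multi-dimensional packing. For every fixed number $d$ of resources, power-of-two sizes can be packed in polynomial time with a *constant* number of bins above the optimum (Corollary 2). For arbitrary sizes this is impossible already with one resource, unless $P=NP$ [15]. We also determine how the best constant grows: it is $2^{d^{2+o(1)}}$, unless $P=NP$ (Corollary 2 and Theorem 8).

The algorithm requires only that sizes have a bounded number of significant bits and that capacities have bounded denominators. Under these assumptions it also answers the first question for multi-dimensionality, heterogeneous PMs, overload and non-allocation taken together, with the help of a constant number of spare PMs (Theorem 1). Migration costs and time dependence are not covered.

## 2 Preliminaries

Vectors are compared coordinatewise, $|\mathbf s|$ denotes the maximum norm, and logarithms are binary. In *vector bin packing*, we are given $n$ items with nonzero sizes $\mathbf s_1,\dots,\mathbf s_n\in[0,1]^d$. They must be partitioned into as few bins as possible, each of total size at most $\mathbf 1$. Individual coordinates may be zero.

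For $d=1$, the algorithm of Karmarkar and Karp [12] uses $OPT+O(\log^2 OPT)$ bins, and that of Hoberg and Rothvoss [7] uses $OPT+O(\log OPT)$. It was recently shown that every constant additive error is NP-hard to achieve, and that the configuration linear program (LP) has unbounded additive gap [15]. Quantitative versions appear in [5, 17].

For $d=2$, there is no asymptotic polynomial-time approximation scheme (APTAS) unless $P=NP$ [21, 16]. For large fixed $d$, the best asymptotic ratio is $\Theta(\log d)$ under the same assumption [3, 1, 2, 19]. The problem becomes easier if capacities may be slightly exceeded [3] or if the number of item types is bounded [11]. We make neither assumption.

For an integer $p\ge1$, let
$$F_p=\{a2^e : a,e\in\mathbb Z,\ 0\le a<2^p\}$$
be the set of numbers with at most $p$ significant bits. Thus $F_1$ consists of zero and the powers of two. Writing the positive members with $2^{p-1}\le a<2^p$ gives two facts.

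- **(F1)** $F_p$ is closed under doubling and halving. Each interval $[x,2x)$ with $x>0$ contains exactly $2^{p-1}$ of its members.
- **(F2)** For each positive $x\in F_p$, there is a power of two $u\in(2^{-p}x,x]$ such that every member of $F_p$ that is at least $x$ is an integer multiple of $u$.

An instance of *VM allocation with precision $p$* lists the following explicitly.

- Items with nonzero sizes $\mathbf s_i\in(F_p\cap[0,1])^d$. Item $i$ is either compulsory or may be dropped for a rational penalty $\pi_i\ge0$. For compulsory items we put $\pi_i=0$.
- Machines, each with its own nonempty list of *modes*. A mode $\mu$ has a rational cost $\kappa_\mu\ge0$ and a capacity $\mathbf c_\mu\in[0,1]^d$. The coordinates of $\mathbf c_\mu$ are fractions with denominators at most $2^p$.

An *allocation* selects a mode for each machine and assigns every item that is not dropped to a machine, respecting the capacities. Its cost is the sum of the mode costs and the penalties of the dropped items. The minimum cost is $OPT$.

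For example, a PM may have the modes "off" with capacity $\mathbf 0$ and cost $0$, "normal" with capacity $\tau\mathbf c$ and cost $\kappa$, and "overloaded" with capacity $\mathbf c$ and cost $\kappa+\gamma$. Hence the model combines the features of Sections 3.1, 3.3, 3.4 and 3.6 of [14]. A *spare machine* is an additional machine with capacity $\mathbf 1$ and cost $0$. Spare machines are not available to $OPT$.

## 3 Approximability with sizes of bounded precision

**Theorem 1** *For all fixed $d,p\ge1$, there are a constant $C(d,p)=(2^pd)^{O(d^2)}$ and a deterministic polynomial-time algorithm with the following property. Given a feasible $d$-dimensional instance of VM allocation with precision $p$, it finds an allocation of cost at most $OPT$ that uses at most $C(d,p)$ spare machines.*

**Corollary 2** *For fixed $d$ and $p$, vector bin packing with coordinates in $F_p$ can be solved in polynomial time with at most $OPT+C(d,p)$ bins. For powers of two and $d\ge2$, the additive error is $2^{O(d^2\log d)}$.*

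PROOF: Apply Theorem 1 to $n$ machines, each having a mode with capacity $\mathbf 0$ and cost $0$ and a mode with capacity $\mathbf 1$ and cost $1$. □

The proof of Theorem 1 occupies Sections 3.1–3.4. Like [12], it repeatedly rounds sizes, solves an LP and fixes the integral part of the solution. The main point is that, with $M$ machines, polylogarithmically many item types suffice at a total loss of only $1/M$. These losses have a bounded sum over all rounds. Sections 3.5 and 3.6 prove the lower bound.

### 3.1 Long chains of subset sums

Put $\Lambda=(2^pd)^{5d}$. For vectors $\mathbf v_1,\dots,\mathbf v_\nu$ and an index set $S$, write $\mathbf v(S)=\sum_{i\in S}\mathbf v_i$.

**Lemma 3** *For any $\mathbf v_1,\dots,\mathbf v_\nu\in F_p^d$, there are distinct index sets $S_0,\dots,S_K$ with $K+1\ge2^{\nu/\Lambda}$ and*
$$\mathbf v(S_0)\le\mathbf v(S_1)\le\dots\le\mathbf v(S_K).$$

Some restriction on the coordinates is necessary here. For generic vectors $(x_i,1-x_i)$, such a chain has at most $\nu+1$ members.

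PROOF: Let $\varepsilon=(2d)^{-4}$. Call an index set *separated in dimension $k$* if its $k$th coordinates are positive and any two of them differ by a factor of at least 2.

Start with $I=\{1,\dots,\nu\}$ and $R=\emptyset$. Suppose that some dimension $k\notin R$ has more than $\varepsilon|I|$ distinct positive values on $I$. Sort these values, keep the first and every $2^{p-1}$th one after it, and choose one index for each value kept. By (F1), the chosen set is separated in dimension $k$. Replace $I$ by this set, add $k$ to $R$, and repeat.

The process stops after at most $d$ steps with
$$n':=|I|\ge(\varepsilon2^{1-p})^d\,\nu .$$
Now $I$ is separated in every dimension of $R$, and it has at most $\varepsilon n'$ distinct positive values in every other dimension.

Partition $I$ into layers $L_1,\dots,L_\ell$. Each layer consists of those indices that, among the indices not yet used, have the largest coordinate in some dimension of $R$. If $R=\emptyset$, use singletons. Then $\ell\ge n'/d$. In each dimension of $R$, the sum over a layer exceeds the sum over all later layers. Therefore the $2^\ell$ unions of layers, in lexicographic order, have increasing sums in all dimensions of $R$ at once.

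Consider a dimension outside $R$, and let $n_x$ be the number of indices in $I$ whose coordinate there is the positive value $x$. The number of different subset sums in this dimension is at most
$$\prod_x(1+n_x)\le\prod_x\varepsilon^{-1}e^{\varepsilon n_x}\le(e/\varepsilon)^{\varepsilon n'}\le2^{2\sqrt\varepsilon\,n'}=2^{n'/(2d^2)} .$$
Hence at least $2^{n'/d-n'/(2d)}=2^{n'/(2d)}$ of the unions have equal sums in all dimensions outside $R$. These unions form a chain, and $n'/(2d)\ge\nu/\Lambda$. □

### 3.2 Machines with few bundles

We represent a multiset of items by a vector $x\in\mathbb Z_{\ge0}^n$, and write $\mathbf s(x)=\sum_i x_i\mathbf s_i$. Repetitions of an item are allowed. A *bundle* consists of $2^j$ copies of one item, for some $j\ge0$. Its size is a nonzero vector in $F_p^d$.

The next lemma replaces the content of a machine by few bundles. Exchanging two subsets to reduce the support of a solution goes back to Eisenbrand and Shmonin [6]. In one dimension, Jansen and Kraft [9] obtain near-optimal unbounded knapsack solutions with logarithmically many glued items. Jansen, Ohnesorge and Pirotton [10] use bundles and delete-and-double exchanges with summable losses to reduce the number of configurations in a one-dimensional packing. Here, Lemma 3 provides an exchange that respects all $d$ capacities.

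**Lemma 4** *Let $N\ge\Lambda$ be an integer and $\eta=3\Lambda2^{-N/\Lambda}$. For every multiset $x$, there is a random multiset $x'$ such that $x'$ is always a sum of at most $N$ bundles, $\mathbf s(x')\le\mathbf s(x)$ always holds, and $\mathbb E[x']\ge(1-\eta)x$.*

PROOF: Initially, regard each copy of an item as a bundle. Suppose that the current multiset $x$ is a sum of $\nu>N$ bundles. Apply Lemma 3 to their sizes. Since $\nu\ge\Lambda$, we have $K\ge2^{\nu/\Lambda-1}$.

Choose $j\in\{1,\dots,K\}$ uniformly at random. Delete the bundles in $S_j\setminus S_{j-1}$ and double those in $S_{j-1}\setminus S_j$. The total size changes by $\mathbf v(S_{j-1})-\mathbf v(S_j)\le\mathbf 0$. At least one bundle is deleted: otherwise $S_j\subsetneq S_{j-1}$, which contradicts $\mathbf v(S_{j-1})\le\mathbf v(S_j)$ because sizes are nonzero. So the number of bundles decreases.

Let $x(S)$ be the multiset formed by the bundles in $S$. The changes telescope, so the expected new multiset is
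$$x+\frac{x(S_0)-x(S_K)}{K}\ \ge\ (1-2^{1-\nu/\Lambda})\,x .$$
Repeat until at most $N$ bundles remain. By induction on the number of bundles, $\mathbb E[x']\ge x\prod_{\nu>N}(1-2^{1-\nu/\Lambda})$. Finally,
$$\sum_{\nu>N}2^{1-\nu/\Lambda}=\frac{2\cdot2^{-N/\Lambda}}{2^{1/\Lambda}-1}\le\frac{2\Lambda}{\ln2}\,2^{-N/\Lambda}\le\eta .\qquad\square$$

When there are few bundles, their tiny coordinates can be rounded up for free.

**Lemma 5** *Let $c\in[0,1]$ be a fraction with denominator $q\le2^p$. Let $a_1\ge\dots\ge a_\nu$ be positive members of $F_p$ with sum at most $c$, where $1\le\nu\le N$. Then $\sum_j\max(a_j,\delta)\le c$ for $\delta=2^{-4pN}$.*

PROOF: Put $f_j=c-a_1-\dots-a_j$. This is positive for $j<\nu$, and in particular $f_0\ge2^{-p}$. For $1\le j<\nu$, apply (F2) to $a_j$. Then $f_j$ is a positive multiple of $u/q$, so $f_j\ge2^{-2p}a_j$. It follows that $f_{j-1}=f_j+a_j\le2^{3p}f_j$. Hence
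$$f_j\ge2^{-3pN}\ge N\delta\qquad\text{for all } j<\nu .$$
Let $j$ be the number of terms that are at least $\delta$. If $j=\nu$, nothing changes. Otherwise, the free space $f_j$ accommodates all the remaining terms after they are raised to $\delta$. □

### 3.3 A linear program with few types

A *fractional allocation* consists of two parts.

- Each machine has a probability distribution over pairs $(\mu,x)$, where $\mu$ is one of its modes and $x$ is a multiset with $\mathbf s(x)\le\mathbf c_\mu$.
- Each item $i$ has nonnegative numbers $z_i,y_i,w_i$ with sum 1. They are the fractions of the item that are *placed*, *dropped* and *set aside*. Compulsory items always have $y_i=0$, here and in the LPs below.

The expected total number of copies of item $i$ on the machines must be at least $z_i$. The *cost* is the expected cost of the modes plus $\sum_i\pi_iy_i$. The *excess* is $\sum_i|\mathbf s_i|w_i$.

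Every multiset $x$ that fits on a machine satisfies
$$\sum_i x_i|\mathbf s_i|\le d. \tag{1}$$

Put $A=48\cdot2^pp\Lambda$ and $M_0=16(2dA)^{2d}=(2^pd)^{O(d^2)}$. Suppose that there are $M>M_0$ machines, and set
$$N=3\Lambda\lceil\log M\rceil,\qquad\delta=2^{-4pN}.$$

Small items will be glued together, an idea also used by Rothvoss [18]. The *weight* $\lambda_i$ of item $i$ is 1 if $|\mathbf s_i|\ge\delta$. Otherwise it is the power of two for which $\delta\le|\mathbf s_i|/\lambda_i<2\delta$. The *type* $\mathbf t(i)$ is obtained from $\mathbf s_i/\lambda_i$ by raising every positive coordinate below $\delta^2$ to $\delta^2$.

The coordinates of a type lie in $\{0\}\cup(F_p\cap[\delta^2,1])$. By (F1) and $\log M\le2dM^{1/(2d)}$, the number $T$ of types satisfies
$$T\le(2^{p+2}pN+2)^d\le(A\log M)^d\le(2dA)^d\sqrt M .$$
By the choice of $M_0$,
$$T+1\le M/2. \tag{2}$$

A *pattern* $a$ for a mode $\mu$ specifies a number $a_{\mathbf t}\in\mathbb Z_{\ge0}$ of *slots* of each type $\mathbf t$, such that $\sum_{\mathbf t}a_{\mathbf t}\mathbf t\le\mathbf c_\mu$. Given a budget $W\ge0$, let (P) be the following LP in nonnegative variables:
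$$\text{minimize}\quad\sum_{b,\mu,a}\kappa_\mu\,\xi_{b,\mu,a}+\sum_i\pi_iy_i$$
subject to
$$\sum_{\mu,a}\xi_{b,\mu,a}=1\ \text{ for each machine } b,\qquad z_i+y_i+w_i=1\ \text{ for each item } i, \tag{3}$$
$$\sum_{b,\mu,a}a_{\mathbf t}\,\xi_{b,\mu,a}=\sum_{i:\,\mathbf t(i)=\mathbf t}\lambda_iz_i\quad\text{for each type }\mathbf t, \tag{4}$$
$$\sum_i|\mathbf s_i|w_i\le W+1/M. \tag{5}$$

**Lemma 6** *(a) If there is a fractional allocation with cost $Z$ and excess at most $W$, then (P) has a solution of cost $Z$.*

*(b) Every solution of (3) and (4), written for any subset of the machines and items, gives a fractional allocation of those machines and items with the same cost and the same values $w_i$.*

PROOF: (a) Apply Lemma 4 to every multiset in the fractional allocation, and then delete all bundles of norm less than $\delta$. Here $\eta\le3\Lambda/M^3$.

Let $e_i\ge z_i$ and $e'_i$ be the expected numbers of copies of item $i$ before and after these two steps. Let $o_i$ be the expected number deleted in the second step. Then $e'_i\ge(1-\eta)e_i-o_i$. Replace $z_i$ by $\min(z_i,e'_i)$ and add the difference to $w_i$. By (1), the excess increases by at most
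$$\sum_i|\mathbf s_i|(\eta e_i+o_i)\le\eta dM+MN\delta\le\frac{3\Lambda d+1}{M^2}\le\frac1M .$$

Consider a surviving bundle of $2^j$ copies of item $i$. Its norm lies in $[\delta,1]$, so $2^j\lambda_i$ is a power of two between $1$ and $1/\delta$. Replace the bundle by $2^j\lambda_i$ slots of type $\mathbf t(i)$. Each coordinate of its size either stays the same or increases from a positive value to at most $\delta^2/\delta=\delta$. By Lemma 5, applied in each dimension, the slots of a machine form a pattern for its mode.

The expected number of slots of type $\mathbf t$ is now $\sum_{\mathbf t(i)=\mathbf t}\lambda_ie'_i$, which is at least the right-hand side of (4). Deleting each slot of this type with a suitable probability gives equality. The modes and the values $y_i$ have not changed.

(b) Fill each slot of type $\mathbf t$ with $1/\lambda_i$ copies of a random item $i$ of that type, chosen with probability proportional to $\lambda_iz_i$. These copies fit because $\mathbf s_i/\lambda_i\le\mathbf t$. By (4), the expected number of copies of item $i$ is $z_i$. □

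### 3.4 The algorithm

**Lemma 7** *Suppose that an instance with $M>M_0$ machines has a fractional allocation with cost at most $Z$ and excess at most $W$. Given $W$, one can in polynomial time fix the modes and contents of some machines, drop some items, and set aside some items, so that the following holds. If these decisions cost $Z'$ and the items set aside have total norm $V$, then at most $M/2$ machines remain, and the remaining instance has a fractional allocation with cost at most $Z-Z'$ and excess at most $W+1/M-V$.*

PROOF: We first solve (P) through an arc-flow formulation [20]. By (F2), all coordinates of types are multiples of $2^{-p}\delta^2$. The corresponding grid in $[0,1]^d$ has $M^{O(dp\Lambda)}$ points, which is polynomial for fixed $d$ and $p$.

Form an acyclic digraph on the grid, with an arc from $\mathbf v$ to $\mathbf v+\mathbf t$ for each type $\mathbf t$. Each machine sends one unit of flow from $\mathbf 0$ through its own copy of the digraph. The flow may exit at $\mathbf v$ in mode $\mu$, at cost $\kappa_\mu$, if $\mathbf v\le\mathbf c_\mu$. Paths correspond to patterns, and the left-hand side of (4) is the total flow on arcs of type $\mathbf t$.

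Solving this LP and decomposing the flow into paths gives an optimal solution of (P) with polynomially many positive variables. Restrict (P) to these variables and compute a basic optimal solution. By Lemma 6(a), its cost is at most $Z$.

Call a machine or an item *integral* if exactly one of its variables is positive, and *fractional* otherwise. We count as in [13]. A basic solution has at most as many positive variables as there are constraints in (3)–(5). Each equation in (3) needs a positive variable of its own, and there are $T+1$ other constraints. Hence the fractional machines and fractional items together number at most $T+1$.

Drop the items with $y_i=1$, and set aside those with $w_i=1$.

For a type $\mathbf t$, let $\alpha_{\mathbf t}$ be the total weight of its items with $z_i=1$, and let $\varphi_{\mathbf t}$ be the number of its fractional items. Weights are powers of two not exceeding 1. Taking the items with $z_i=1$ in non-increasing order of weight, we can therefore form $\lfloor\alpha_{\mathbf t}\rfloor$ disjoint groups of weight exactly 1. Each group fits into a slot of type $\mathbf t$, because $\mathbf s_i\le\lambda_i\mathbf t$.

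By (4), the integral machines have at most $\lfloor\alpha_{\mathbf t}\rfloor+\varphi_{\mathbf t}$ slots of type $\mathbf t$. Give a group to as many of these slots as possible. At most $\varphi_{\mathbf t}$ of them stay empty. Fix the mode and content of each integral machine whose slots have all received a group. The other machines return their groups and remain in the instance.

A remaining machine is fractional or has an empty slot. So at most $T+1$ machines remain, which is at most $M/2$ by (2).

Removing the fixed machines and their items subtracts the same amount from both sides of (4). Items that were dropped or set aside do not contribute to (4). The remaining variables thus satisfy (3) and (4), have cost at most $Z-Z'$, and have $\sum_i|\mathbf s_i|w_i\le W+1/M-V$. Lemma 6(b) completes the proof. □

PROOF OF THEOREM 1: An optimal allocation is a fractional allocation with excess 0. Start with $W=0$. While more than $M_0$ machines remain, apply Lemma 7 and replace $W$ by $W+1/M-V$.

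The number of machines at least halves in each round, so the terms $1/M$ sum to at most $2/M_0\le1$. At the end, the total norm of the items set aside plus the current budget $W$ is therefore at most 1. The remaining instance has a fractional allocation with excess at most $W$, whose cost is at most $OPT$ minus the cost incurred so far. By (1), it satisfies
$$\sum_i|\mathbf s_i|(1-y_i)\le dM_0+W. \tag{6}$$

Leave each remaining machine empty, in its cheapest mode. Minimize $\sum_i\pi_iy_i$ subject to (6) and $0\le y_i\le1$. A basic optimal solution has at most one fractional variable. Drop the items with $y_i=1$ and set aside all others. These decisions cost no more than the remaining fractional allocation, so the total cost is at most $OPT$.

The items set aside have total norm at most $dM_0+2$. First Fit, applied to their norms, packs them on at most $C(d,p):=2dM_0+5$ spare machines. □

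The proof works with any initial fractional allocation of excess 0. In particular, the configuration LP of vector bin packing with coordinates in $F_p$ has additive integrality gap at most $C(d,p)$.

### 3.5 Hard instances

Corollary 2 raises the question of whether one extra bin might always suffice. It does not, and the dependence on $d$ is close to the best possible.

**Theorem 8** *Fix an integer $r\ge18$, and let $d=16r+4$ and $\Delta=2^{r(r-17)}$. Given an integer $m$ and a $d$-dimensional vector bin packing instance whose coordinates are zero or powers of two, it is NP-hard to distinguish $OPT\le m$ from $OPT>m+\Delta$.*

Adding zero coordinates gives hardness of additive error $2^{d^2/256-O(d)}$ for every sufficiently large fixed $d$.

We reduce from 3-edge-colorability of a cubic graph $H$, which is NP-complete [8]. Many copies of $H$ are placed at the leaves of a forest. The forest branches so quickly that $\Delta$ extra bins cannot affect every root-to-leaf path. A tree construction also underlies the one-dimensional result of [15], which uses arbitrary rational sizes and at most five items per bin.

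**Tags.** For $j\ge1$, let
$$q_j=2^{r2^{j-1}},\qquad n_j=q_j^2-1,\qquad Q_j=q_j^r,\qquad g_j=1+\log(n_{j+1}+1)=1+4\log q_j .$$
Let $h\ge1$ be minimal with $n_{h+1}\ge|V(H)|$, and let $m=3Q_h$. For $1\le j\le h$, the *tags of depth $j$* are the $Q_j$ vectors
$$t=g_j\cdot(\tau_1,\dots,\tau_r,\ q_j+1-\tau_1,\dots,q_j+1-\tau_r),\qquad\tau\in\{1,\dots,q_j\}^r .$$
Since $g_j\le q_j-1$, their entries lie between $1$ and $n_j-2$. For distinct tags $t,t'$ of depth $j$,
$$t'_a\le t_a-g_j\quad\text{for some }a\in\{1,\dots,2r\}. \tag{7}$$
As $Q_{j+1}=Q_j^2$, we can arrange the tags in a forest in which each tag of depth $j<h$ has $Q_j$ children of depth $j+1$.

**Items.** There are $m$ *anchors*, and the other items form *blocks* $1,\dots,h+1$.

For a tag $t$ of depth $j$, the *kit* of $t$ consists of items $(t,1),\dots,(t,n_j)$. Block $j$ contains $m/Q_j$ copies of each such kit. Item $(t,i)$ has *role* $i$. It is a *label* of $t$ if $i=n_j$, and an *$a$-hole* if $i=t_a$. If $j\ge2$, its *owner* is the parent of $t$.

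For each leaf $t$, block $h+1$ contains $3n_{h+1}$ items with owner $t$. There is one for each edge of $H$, and the rest are dummies. Thus every tag of depth $j$ owns exactly $n_{j+1}m/Q_j$ items.

**Dimensions.** Coordinates that are not specified are zero. In the first dimension, each anchor has size 1, so the anchors occupy different bins.

Most of the other dimensions are *ladders*. A ladder is specified by a sequence of disjoint groups $G_1,G_2,\dots$ of non-anchor items. Group $G_v$ has a *quota* $k_v\ge1$, where $k_v+1$ is a power of two. In this dimension, the items of $G_v$ have size $u_v=\prod_{v'\le v}(k_{v'}+1)^{-1}$. Anchors have size $\zeta$, where $\zeta$ is the smallest $u_v$ occurring in any ladder.

An anchor together with exactly $k_{v'}$ items of each $G_{v'}$, $v'<v$, leaves free space $(k_v+1)u_v-\zeta$. This gives the first of the following properties, and the choice of $\zeta$ gives the second.

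- **(L1)** If a bin contains an anchor and exactly the quota of each group before $G_v$, then it contains at most $k_v$ items of $G_v$.
- **(L2)** An anchor together with exactly the quota of every group fits in this dimension.

We use the following ladders. Quotas are 1 unless stated otherwise.

1. *One counting ladder.* Its groups are the blocks $1,\dots,h+1$, with quotas $n_1,\dots,n_{h+1}$.

2. *One role ladder.* For each $j\le h$ and $i\le n_j$, the items of block $j$ with role $i$ form a group. The groups are ordered by $j$ and then by $i$.

3. *Tree ladders, $3(2r-1)$ in total.* Identify the $n_1=2^{2r}-1$ roles of block 1 with the nodes of a complete binary tree with levels $0,\dots,2r-1$. Each level $\ell\le2r-2$ has three ladders. Each of them has one group for every node $v$ of that level, in left-to-right order. In the first, the group consists of the items of block 1 with role $v$. In the second and third, it consists of those with a role in the left, respectively right, subtree below $v$, and its quota is $2^{2r-1-\ell}-1$.

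4. *Hole ladders, three for each $a\in\{1,\dots,2r\}$.* In the first, the $j$th group consists of the $a$-holes of block $j$, for $j\le h$. For $j\le h$ and $1\le i<n_j$, let $P^a_{j,i}$ consist of the items of block $j$ with role $i$ that are not $a$-holes, together with the labels of the tags $t$ of depth $j$ with $t_a=i$. The second ladder has the groups $P^a_{j,i}$, ordered by $j$ and then by increasing $i$. The third has the same groups, ordered by $j$ and then by decreasing $i$.

5. *Four coloring ladders.* Greedily partition $V(H)$ into four independent sets. Each set gives a ladder with one group for each of its vertices. The group consists of all items representing an edge at that vertex.

Finally, each $a\in\{1,\dots,2r\}$ has two *gate* dimensions. One serves the odd depths $j\le h$ and the other serves the even ones. Put $\rho_1=\rho_2=1$ and $\rho_{j+2}=2^{1-n_j}\rho_j$. In the gate of $a$ that serves $j$, sizes are as follows.

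- An item of block $j$ with role $i<n_j$ has size $\rho_j2^{-i}$, unless it is an $a$-hole.
- An item of block $j+1$ with owner $t$ has size $\rho_j2^{-t_a}/(n_{j+1}+1)$, or twice this if it is a label.

In this gate, the kit of a tag $t$ of depth $j$ has total size
$$\rho_j-\rho_{j+2}-\rho_j2^{-t_a}, \tag{8}$$
and the kit of any child of $t$ has total size exactly $\rho_j2^{-t_a}$.

The number of dimensions is $3+3(2r-1)+6r+4+4r=16r+4$. All nonzero coordinates are powers of two. If $h>1$, minimality of $h$ gives $q_{h+1}=n_h+1\le|V(H)|$. Hence, for fixed $r$, the number of items and their encoding lengths are polynomial in $|V(H)|$.

### 3.6 Correctness of the reduction

**Lemma 9** *If $H$ is 3-edge-colorable, then $m$ bins suffice.*

PROOF: Use three bins for each leaf $t$. Each receives an anchor and one kit of every tag on the path to $t$. From the items owned by $t$, each also receives one color class of edges, completed with dummies to $n_{h+1}$ items. This uses all items.

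Color classes are perfect matchings, so each bin contains exactly the quota of every group of every ladder, and (L2) applies. In a gate serving $j$, blocks $j$ and $j+1$ contribute at most $\rho_j-\rho_{j+2}$ by (8). These contributions sum to at most 1. □

For the converse, fix a packing into $m+\Delta$ bins, some of which may be empty. Let $R_j$ be the set of bins that contain an anchor and exactly $n_i$ items of block $i$ for each $i\le j$. Let $E_j$ be the number of bins outside $R_j$. Thus $|R_0|=m$ and $E_0=\Delta$.

**Lemma 10** *$E_j\le\Delta q_j^8$ for $1\le j\le h+1$.*

PROOF: Note that $\prod_{i\le j}q_i=q_j^2/q_1$. Because of the counting ladder, no bin holds more than $\prod_{i\le j}q_i^2\le q_j^4-1$ items of block $j$. By (L1), a bin of $R_{j-1}$ holds at most $n_j$ of them, and a bin of $R_{j-1}\setminus R_j$ holds at most $n_j-1$. Since block $j$ has $mn_j$ items and $|R_{j-1}|\le m$,
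$$mn_j\le mn_j-|R_{j-1}\setminus R_j|+(q_j^4-1)E_{j-1}.$$
Hence $E_j\le q_j^4E_{j-1}$, and so $E_j\le\Delta\prod_{i\le j}q_i^4\le\Delta q_j^8$. □

We say that a bin *follows* a tag $t$ of depth $j$ if it contains an anchor and the following conditions hold.

- (i) It contains exactly one item of each role of block $j$, and its label in this block is a label of $t$.
- (ii) For each $a$, it contains exactly one $a$-hole of block $j$, and this item has role $t_a$.
- (iii) If $j\ge2$, it follows the parent of $t$, and all its items of block $j$ are owned by that parent.

In such a bin, the items of block $j$ have the same sizes and group memberships as the kit of $t$. In particular, the bin contains exactly the quota of every group within blocks $1,\dots,j$.

**Lemma 11** *(a) For a bin with an anchor, conditions (i) and (iii) imply (ii).*

*(b) Every bin of $R_1$ follows a tag of depth 1.*

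*(c) If a bin follows a tag $t$ of depth $j$, then all its items of block $j+1$ are owned by $t$.*

PROOF: (a) By (iii), all groups within earlier blocks are at their quotas. The first hole ladder therefore allows at most one $a$-hole of block $j$.

Suppose that the bin has no such hole with role at most $t_a$. Then it has exactly one item of $P^a_{j,i}$ for each $i<t_a$. It has two items of $P^a_{j,t_a}$, namely the label and the item with role $t_a$. This contradicts (L1) for the second hole ladder. In the same way, the third hole ladder forces an $a$-hole with role at least $t_a$. So the unique $a$-hole has role $t_a$.

(b) We show by induction on $\ell$ that, for every node $v$ on level $\ell$ of the binary tree, the bin has exactly $2^{2r-\ell}-1$ items of block 1 with roles in the subtree rooted at $v$. For $\ell=0$, this is the definition of $R_1$.

Assume the claim for a level $\ell\le2r-2$, and consider its nodes from left to right. Suppose that the groups of all earlier nodes are at their quotas in the three ladders of this level. By (L1), the three groups of the current node do not exceed their quotas. These quotas add up to $2^{2r-\ell}-1$, so all three are attained. This proves the claim for level $\ell+1$. It also shows that each role on level $\ell$ occurs exactly once.

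For the last level, the claim itself says that each role occurs once. Hence (i) holds for the tag of the bin's label, and (a) gives (ii).

(c) Consider the gate of $a$ that serves $j$. For each smaller depth $j'$ served by this gate, blocks $j'$ and $j'+1$ contribute exactly $\rho_{j'}-\rho_{j'+2}$. By (8), the items of blocks $1,\dots,j$ leave free space
$$\rho_j2^{-t_a}+\rho_{j+2}<2\rho_j2^{-t_a}.$$
For an item with owner $t'\ne t$, choose $a$ as in (7). Its size in this gate is at least
$$\frac{\rho_j2^{-t_a+g_j}}{n_{j+1}+1}=2\rho_j2^{-t_a},$$
so it does not fit. □

PROOF OF THEOREM 8: By Lemma 9, it remains to derive a 3-edge-coloring from the packing into $m+\Delta$ bins.

For a tag $t$ of depth $j$, let $X_t$ be the set of bins that follow $t$. Each of them contains a label of $t$, so $|X_t|\le m/Q_j$. Call $t$ *intact* if equality holds, and *disturbed* if $X_t\not\subseteq R_{j+1}$.

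By Lemma 11(b), only $m-|R_1|\le E_1$ labels of block 1 lie outside the bins of $R_1$. So at most $E_1$ tags of depth 1 are not intact. The sets $X_t$ of a given depth $j$ are disjoint, so at most $E_{j+1}$ tags of depth $j$ are disturbed.

Take the path to a uniformly random leaf. Its tag at each depth is uniformly distributed. By Lemma 10, the probability that its first tag is not intact or that one of its tags is disturbed is at most
$$\frac{E_1}{Q_1}+\sum_{j=1}^h\frac{E_{j+1}}{Q_j}\le\Delta q_1^{8-r}+\Delta\sum_{j\ge1}q_j^{16-r}\le3\Delta q_1^{16-r}=\frac3{q_1}<1 .$$
Fix a path for which neither event occurs. We show by induction that all its tags are intact.

Let $t$ be an intact tag of depth $j$ on the path. Since $t$ is not disturbed, the bins of $X_t$ contain $n_{j+1}m/Q_j$ items of block $j+1$. By Lemma 11(c), all of these are owned by $t$. They are therefore *exactly* the items owned by $t$.

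Suppose that $j<h$. Each role occurs $|X_t|$ times among these items. Apply (L1) to the role ladder, one role after another. Each bin of $X_t$ has at most one item of the current role, and hence exactly one. By Lemma 11(a), each bin of $X_t$ follows the child of $t$ whose label it contains. All labels of the children lie in these bins, so every child of $t$ is intact.

Thus the leaf $t$ of the path is intact. The set $X_t$ consists of three bins, and their items of block $h+1$ represent each edge of $H$ exactly once. Apply (L1) to the coloring ladders, one vertex after another. Each of the three bins contains at most one of the three edges at the current vertex, and hence exactly one. So the three bins define a 3-edge-coloring of $H$. □

The last step also shows that the exact problem is NP-hard for $d=5$. It suffices to take three anchors, one item for each edge, the first dimension and the four coloring ladders, and to ask whether three bins are enough.

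## 4 Summary and future work

Restricting sizes to powers of two, or to a fixed number of significant bits, reduces the approximation error of multi-dimensional packing from a factor to an additive constant. Table 1 compares the new results, shown without citations, with the known ones.

Table 1: Approximability for fixed $d$ and $p$. Negative results assume $P\ne NP$.

| Problem | Positive result | Negative result |
|---|---|---|
| Arbitrary sizes, $d=1$ | $OPT+O(\log OPT)$ [7] | No $OPT+O(1)$ [15] |
| Arbitrary sizes, $d\ge2$ | Asymptotic ratio $O(\log d)$ [3, 1, 2] | No APTAS [21, 16]; ratio $\Omega(\log d)$ for large $d$ [19] |
| Powers of two, $d=1$ | Optimal solution [4] | – |
| Powers of two, $d\ge2$ | $OPT+2^{O(d^2\log d)}$ | No $OPT+2^{d^2/256-O(d)}$ for large $d$ |
| Precision $p$, with heterogeneous PMs, overload and non-allocation | Cost at most $OPT$ with $(2^pd)^{O(d^2)}$ spare PMs | $2^{\Omega(d^2)}$ spare PMs are needed for large $d$ |

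Several questions remain open. A factor of $\log d$ separates the exponents of the two bounds. Our constants are very large, and the degree of the running time depends on $d$ and $p$. It would therefore be useful to find the best additive error, and a practical algorithm, for two or three resources. Finally, the exchange in Lemma 4 takes no account of where an item is currently hosted. We do not know whether a constant additive error remains possible when migrations have a cost.
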